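# In-Order Throughput with a Receiver Buffer Below the Bandwidth-Delay Product: Sharp Asymptotics and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that delivers data in order must store or discard whatever it cannot yet deliver. We study the best throughput $C(B,d)$ with a buffer of $B$ packets and a feedback delay of $d\to\infty$ slots. Losses are independent or follow a fixed, positively correlated two-state Markov chain, with capacity $p$ and asymptotic variance $V$. We allow every error-free protocol, linear or not, whose delivery times depend only on the loss pattern. Only storage that depends on the data counts towards $B$. When $B/\ln d\to\infty$ and $B/(pd)$ stays bounded below one, we prove
$$p-C(B,d)\sim\Big(1-\frac{B}{pT}\Big)\sqrt{\frac{6V\ln(d/\sqrt B)}{T}},\qquad T=\min\{d,\lceil 3B/p\rceil\}.$$
The limit is approached by overlapping coding generations with a linear taper, and the formula changes at one third of the bandwidth-delay product. For $1\le B\le\ln d$ we prove $C(B,d)=\Theta(\sqrt{B/\ln d})$. In contrast, protocols that draw each packet from one generation that fits in the buffer achieve only $O(B/\ln d)$.

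## I. Introduction

A lost packet holds up all of the data behind it. Under selective repeat automatic repeat request (SR-ARQ), that data waits for at least a round trip, so the receiver needs memory on the scale of the bandwidth-delay product ($BDP$). A small device, or a network interface on a long and fast path, may have far less.

Cloud, Leith and Médard [1] showed that transport layer coding shortens this wait at some cost in efficiency. They asked where redundancy should be placed and how much is needed, and answered for one generation-based scheme. Their baseline was SR-ARQ with infinite buffers.

This paper makes the buffer finite and optimizes over protocols. Delivery must be error-free, its timing may depend on the losses but not on the data, and the receiver's record of the losses is not charged to the buffer. Losses are independent or follow a bursty two-state Markov chain. With $p$ and $V$ fixed, $d\to\infty$, and $BDP=pd$, there are three regimes.

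- If $\ln d\ll B\le BDP/3$, the least possible loss of throughput is asymptotic to $\sqrt{8pV\ln(d/\sqrt B)/(9B)}$. It is approached by giving each generation a linearly growing share of every packet. Feedback is used only for rare restarts.
- If $B/BDP\to\beta\in[1/3,1)$, the least loss is asymptotic to $(1-\beta)\sqrt{3V\ln d/d}$. Our code now sends part of each generation one round trip early and repairs that part using feedback.
- If $1\le B\le\ln d$, the best throughput has order $\sqrt{B/\ln d}$. ARQ, and coding within single generations of at most $B$ packets, achieve $O(B/\ln d)$. We do not determine the leading constant here.

The main step is the converse for the first two regimes. It slides a linear ramp of extra loss along the stream and tracks the entropy of the received packets. If a protocol is too efficient, the ramp makes its buffer overflow, and such ramps occur by chance too often for that efficiency to be sustained.

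Section II reviews earlier work. Section III gives the model and the code, and Section IV collects tools. Sections V and VI prove the matching bounds. Section VII treats small buffers, Section VIII evaluates the formulas, and Section IX concludes.

## II. Related Work

Finite receiver buffers are a classical topic in ARQ. Miller and Lin [2] and Weldon [3] analyzed particular retransmission strategies under this constraint. Xia and Tse [4] studied the size of the resequencing buffer, and Ghaderi and Towsley [5] compared the buffer needs of ARQ and forward error correction at large window sizes. These results concern specified mechanisms.

A second line of work studies the delay of coded streams [1], [6]–[8]. Converse bounds at a fixed delay go back to Pinsker, and were revisited by Sahai [9]. We borrow from them the idea of degrading the channel just before a decision. A buffer limit imposes no deadline, however, since the receiver may discard data and catch up later. Staggering codewords to save memory is also an old idea, due to Ramsey [10] and Forney [11].

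The closest work is that of Gupta, Guruswami and Singhal [12]. Their decoder has $s$ bits of memory, reads the codeword once, and writes an $n$-bit message in order. With a constant fraction of adversarial errors and no feedback, they show that the required length is roughly $n^2/s$. Section VII adapts two of their ideas: extracting a different part of the message on each pass, and blocking the decoder along a diagonal. We know of no earlier determination of the leading term of the throughput lost to a finite buffer under random losses.

## III. Coding Algorithm and System Model

Slot $t$ carries a packet $X_t$ of $\ell$ bits. Let $Z_t=1$ if it arrives and $Z_t=0$ if it is erased. The process $Z$ is a stationary Markov chain with
$$\Pr\{Z_t=1\mid Z_{t-1}=z\}=\pi_z=p+\rho(z-p),\qquad 0<p<1,\quad 0\le\rho<1.$$
The erasure rate is $\epsilon=1-p$, and $\rho=0$ gives independent losses. We generate the chain as $Z_t=\mathbf 1\{U_t\le\pi_{Z_{t-1}}\}$, with independent $U_t$ uniform on $[0,1]$. Put
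$$V=p\epsilon\,\frac{1+\rho}{1-\rho},\qquad \sigma_z=\pi_z(1-\pi_z),\qquad \bar\sigma=\mathbb E[\sigma_{Z_t}]=(1-\rho)^2V,\qquad \Lambda=\ln\frac d{\sqrt B}.$$
For integers $1\le B\le d$ we have $\frac12\ln d\le\Lambda\le\ln d$.

The source $W$ is an infinite sequence of fair bits, independent of the channel. Amounts of data and entropies are measured in packets. Thus $W_{\le x}$ denotes the first $x\ell$ bits, and $W_{(x,y]}$ the bits between positions $x$ and $y$.

A *protocol* computes $X_t$ from $W$ and $Z_1,\dots,Z_{t-d}$. After slot $t$, the receiver holds a state $M_t$ of $B\ell$ bits and has delivered exactly $W_{\le N_t}$. Here $N_t$ is nondecreasing, $N_0=0$, and $M_0$ is constant. The receiver computes $M_t$ and its new output from $M_{t-1}$, the pattern $Z_1,\dots,Z_t$, and $X_t$ if it arrives. The throughput is $\limsup_n\mathbb E[N_n]/n$. Its supremum over protocols and packet lengths is $C(B,d)$, and the corresponding efficiency is $\eta=C/p$.

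We make three assumptions explicit.

1. $N_t$ is a function of the erasure pattern. This is the case for ARQ, and for linear codes decoded by elimination.
2. The sender's memory and the receiver's computation within a slot are unrestricted.
3. Protocols are deterministic. Shared randomness does not help, by conditioning on it and applying the reverse Fatou lemma.

Our upper bounds remain valid if the receiver may reread delivered data. Our codes never do so.

The *tapered code* has integer parameters $m,\tau\ge1$, a rational parameter $\mu\in(0,1]$, and a slack $\theta\in(0,1)$. Define the shares
$$v_0=1-\mu,\qquad v_i=\frac{2\mu i}{m(m+1)}\quad(1\le i\le m),$$
which sum to one, and let
$$w=\sum_{i=1}^m v_i^2=\frac{2\mu^2(2m+1)}{3m(m+1)},\qquad \nu=\tau^{3/4}\Lambda^{1/4},\qquad y=(1+\theta)\sqrt{2V\Lambda\tau w}.$$
The source is divided into generations of $k=\lfloor p\tau+v_0\nu-y\rfloor$ packets.

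A packet consists of $Q$ field symbols, where $Q$ is a common denominator of the shares. Each generation is a polynomial of degree less than $kQ$, and each symbol sent for it is an evaluation at a new point. Any $k$ packets' worth of these symbols determines the generation. For fixed $m$ and $\mu$, packets of $O(\log d)$ bits will suffice.

Transmission proceeds in cycles made of frames. Let $r_f$ be the number of shared packets received in frame $f$, and let
$$L_j=\Big\lceil\frac{v_0}p\min\{2\nu,(p\tau+\nu-r_j)^+\}\Big\rceil .$$

> **Algorithm 1: Sender, in frame $f$ of a cycle**
> 1. Send $\tau$ *shared* packets. A fraction $v_i$ of each comes from generation $f-i$, for $0\le i\le m$. Use padding if $f-i<1$.
> 2. If $f>m$, send $L_{f-m}$ *dedicated* packets filled from generation $f-m$.

> **Algorithm 2: Delivery and restart**
> 1. Store the symbols of undelivered generations. At the end of frame $f>m$, decode and deliver generation $f-m$.
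> 2. Call frame $f$ *bad* if $|r_f-p\tau|>\nu$ or if this decoding is impossible. Stop storing as soon as a frame is known to be bad.
> 3. Start a new cycle from the first undelivered bit, with an empty buffer, $d$ slots after the first bad frame ends.

If $\mu=1$ there are no dedicated packets. If $\mu<1$ we require $m\tau\ge d$, so that the sender knows $r_j$ when it needs $L_j$.

## IV. Preliminaries

A *run* is the execution of a protocol on a fixed erasure pattern. All entropies below are taken over $W$ alone, with the patterns fixed. They become random variables when the patterns are random. Let $S(s,t]$ be the set of received slots in $(s,t]$, and define
$$K_t=H(M_t,W_{\le N_t}),\qquad \Delta(s,t)=K_s+|S(s,t]|-K_t .$$
The quantity $\Delta$ measures the receptions that were redundant or discarded. It is additive over adjacent intervals.

**Lemma 1.** *In any run, let $s\le t$ and $Y=X_{S(s,t]}$. Then*

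- *(a) $\Delta(s,t)\ge I(Y;W_{\le N_s})\ge0$;*
- *(b) $H(Y\mid W_{\le N_t})\le B+\Delta(s,t)$;*
- *(c) $N_t-N_s$ is within $B$ of $|S(s,t]|-\Delta(s,t)$;*
- *(d) $x'-x\le B+I(W_{(x,x']};Y\mid W_{\le x})$ whenever $N_s\le x\le x'\le N_t$.*

*Proof.* The pair $(M_t,W_{\le N_t})$ is a function of $(M_s,W_{\le N_s},Y)$. Hence
$$K_t+H(Y\mid M_t,W_{\le N_t})\le K_s+H(Y\mid M_s,W_{\le N_s})\le K_s+|S(s,t]|-I(Y;W_{\le N_s}).$$
This gives (a), and it gives (b) because $H(M_t)\le B$. Part (c) follows from $N_t\le K_t\le N_t+B$. For (d), the segment $W_{(x,x']}$ is independent of $W_{\le x}$ and is a function of $(W_{\le x},Y,M_s)$. ∎

We also use the redundancy $\Omega_t=|S(0,t]|-H(X_{S(0,t]})$. It is nondecreasing, and
$$I(X_{S(0,s]};X_{S(s,t]})\le\Omega_t-\Omega_s,\qquad \max\{\Omega_n,\Delta(0,n)\}\le|S(0,n]|-N_n. \tag{1}$$

The next two lemmas are standard. Consider a binary chain $Z_1,\dots,Z_n$ with a fixed initial state and transition probabilities $\pi_{s,z}$ satisfying $0\le\pi_{s,1}-\pi_{s,0}\le(1+\rho)/2$. For a function $f$ of the chain, put
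$$\zeta_s=Z_s-\pi_{s,Z_{s-1}},\qquad D_sf=\mathbb E[f\mid Z_{<s},Z_s=1]-\mathbb E[f\mid Z_{<s},Z_s=0].$$

**Lemma 2.** *Suppose that changing one coordinate changes $f$ by at most one. Then $D_sf=O(1)$, the initial state affects $\mathbb Ef$ by $O(1)$, and*
$$f-\mathbb Ef=\sum_s\zeta_sD_sf,\qquad \operatorname{Var}f=O(n),\qquad \Pr\{|f-\mathbb Ef|>a\}\le2e^{-ca^2/n}.$$
*The constants depend only on $\rho$. If the transitions depend differentiably on a parameter $\lambda$, then*
$$\frac{\partial}{\partial\lambda}\mathbb Ef=\sum_s\mathbb E\Big[\frac{\partial\pi_{s,Z_{s-1}}}{\partial\lambda}\,D_sf\Big].$$

*Proof.* Drive the continuations from $Z_s=0$ and $Z_s=1$ by the same uniform variables. They stay ordered, and the number $\ell_s$ of slots in which they differ satisfies $\Pr\{\ell_s>j\}\le((1+\rho)/2)^j$. This bounds $D_sf$ and the effect of the initial state. The expansion is the Doob martingale of $f$, so orthogonality and Azuma's inequality give the next two claims. The last formula is the product rule applied to the probability of a path. ∎

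**Lemma 3.** *Let $e_1,\dots,e_n\ge0$ and $a>0$. At most $a^{-1}\sum_je_j$ indices are the left endpoint of an interval on which the average exceeds $a$. The same holds for right endpoints.*

*Proof.* Take the first such index and its interval, then the first such index beyond that interval, and so on. These disjoint intervals cover all such indices, and each has length less than $a^{-1}$ times its sum. ∎

Finally, we quote two inequalities.

- **Freedman [13].** A martingale $\Sigma$ that starts at zero, with increments bounded by one and total conditional variance $\langle\Sigma\rangle$, satisfies $\Pr\{\Sigma\le-a,\ \langle\Sigma\rangle\le b\}\le e^{-a^2/(2a+2b)}$ for $a,b>0$.
- **FKG [14].** If a law $P$ on $\{0,1\}^n$ satisfies $P(z\vee z')P(z\wedge z')\ge P(z)P(z')$, then an increasing function and a decreasing function have nonpositive covariance under $P$.

## V. Throughput of the Tapered Code

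In this section and the next, $d\to\infty$, $B/\ln d\to\infty$, and $\limsup B/(pd)<1$. By passing to subsequences we may assume that $B/(pd)\to\beta\in[0,1)$. Let
$$T=\min\{d,\lceil3B/p\rceil\},\qquad \delta^*=\Big(1-\frac B{pT}\Big)\sqrt{\frac{6V\Lambda}T}. \tag{2}$$
Both $T$ and $pT-B$ have order $B$.

Fix $m,\mu,\theta$, and let $\tau$ have order $B$. Then $\sqrt B\ll y\ll\nu\ll\tau$. The estimates below hold for either channel state at the start of a cycle.

*Buffer.* During frame $f$, the receiver holds symbols of generations $f-m,\dots,f$ only. It stores at most $p\tau+\nu$ shared packets from each frame, and $O(\nu)$ dedicated packets. Its occupancy is therefore at most
$$(p\tau+\nu)\sum_{i=0}^m(m+1-i)v_i+O(\nu)=(1+o(1))\,p\tau\Big[(1-\mu)(m+1)+\mu\,\frac{m+2}3\Big]. \tag{3}$$

*Failures.* By Lemma 2, the event $|r_f-p\tau|>\nu$ has probability $e^{-\Omega(\sqrt{\tau\Lambda})}$ given the history before frame $f$. This is smaller than every fixed power of $1/d$. Since $r_f$ has conditional mean $p\tau+O(1)$, the conditional mean of $L_f$ is at most $v_0\nu/p+O(1)$.

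Over any interval of slots,
$$\sum_s(Z_s-p)=\frac1{1-\rho}\sum_s\zeta_s+O(1).$$
For generation $j$, let $\Sigma$ be the sum of the $\zeta_s$ with weight $v_i$ in the shared slots of frame $j+i$, for $1\le i\le m$, and weight one in the generation's dedicated slots. These weights are predictable, so $\Sigma$ is a martingale.

Suppose that $r_j,\dots,r_{j+m}$ are all within $\nu$ of $p\tau$. Then $v_0r_j+pL_j\ge v_0(p\tau+\nu)$, so the amount received for generation $j$ is at least
$$k+y+\frac{\Sigma}{1-\rho}-O(1).$$
The conditional variance of $\zeta_s$ is $\sigma_{Z_{s-1}}$, an affine function of $Z_{s-1}$. On the same event we therefore have $\langle\Sigma\rangle\le\bar\sigma\tau w+O(\nu)$. Freedman's inequality bounds the probability that this event occurs and decoding fails by
$$\exp\Big(-(1-o(1))\frac{(1-\rho)^2y^2}{2\bar\sigma\tau w}\Big)=e^{-((1+\theta)^2-o(1))\Lambda}.$$
Thus the index $G$ of the first bad frame satisfies $\Pr\{G=f\}\le2e^{-\Lambda}$ for every $f$. It follows that $\mathbb EG\ge e^\Lambda/4=d/(4\sqrt B)$. Also, $G$ has a geometric tail, since every frame is entirely erased with conditional probability bounded away from zero.

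*Throughput.* A cycle delivers at least $k(G-m-1)$ packets. Its mean length is at most $(\tau+v_0\nu/p+O(1))\mathbb EG+d$. The cycles form a two-state Markov renewal process, so the throughput is at least
$$\frac{k-O(\sqrt B)}{\tau+v_0\nu/p+O(\sqrt B)}=p-(1+\theta+o(1))\sqrt{\frac{2V\Lambda w}\tau}. \tag{4}$$

### A. Case 1: $\beta\le1/3$

Take $\mu=1$ and $\tau=\lfloor3(1-\theta)B/(p(m+2))\rfloor$. Then (3) is at most $B$, and the loss in (4) is
$$\frac{1+\theta+o(1)}{\sqrt{1-\theta}}\sqrt{\frac{2c_m\,pV\Lambda}B},\qquad c_m=\frac{2(2m+1)(m+2)}{9m(m+1)}. \tag{5}$$
Here $c_m\to4/9$ as $m\to\infty$, and $\delta^*\sim\sqrt{8pV\Lambda/(9B)}$.

### B. Case 2: $\beta>1/3$

Take $\tau=\lceil d/m\rceil$ and a rational $\mu\in(\frac32(1-\beta),1)$. Then (3) equals $pd\,(1-2\mu/3+O(1/m)+o(1))$, which is less than $B$ for large $m$. As $m\to\infty$ and $\theta\to0$, the loss in (4) approaches $\mu\sqrt{8V\Lambda/(3d)}$ in ratio. At $\mu=\frac32(1-\beta)$, this expression is asymptotic to $\delta^*$.

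In both cases we let $d\to\infty$ before varying the fixed parameters, and obtain the following.

**Theorem 4.** *If $B/\ln d\to\infty$ and $\limsup B/(pd)<1$, then $p-C(B,d)\le(1+o(1))\delta^*$.*

## VI. Upper Bound for Arbitrary Protocols

Fix $\alpha\in(0,1)$ and set
$$\kappa=\alpha\sqrt{\frac{6\Lambda}{VT^3}},\qquad \delta=\alpha^2\delta^*=\alpha\kappa V\Big(T-\frac Bp\Big).$$
Both $\kappa T$ and $\delta$ tend to zero. Suppose that, for infinitely many $d$, some protocol has throughput greater than $p-\delta$. We derive a contradiction.

For each such $d$, take a horizon $n\to\infty$ along a sequence that attains the throughput. We always take this limit before $d\to\infty$, so end effects are negligible. Let $\lambda$ be uniform on the real interval $[2d,n-2d)$, independently of everything else, and put $t=\lfloor\lambda\rfloor$. By (1) and additivity, for $-2d\le a<a'\le2d$ and large $n$,
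$$\mathbb E\,\Delta(t+a,t+a')\le\delta(a'-a),\qquad \mathbb E[\Omega_{t+a'}-\Omega_{t+a}]\le\delta(a'-a). \tag{6}$$

We compare the *nominal* run, driven by $Z$, with a *perturbed* run, whose quantities carry primes. Let $\mathcal R$ be the set of slots in $(t-T,t]$. Define
$$\phi_s=\frac{\kappa(s+T-\lambda)}{1-\rho}\,\mathbf 1\{s\in\mathcal R\},\qquad \pi'_{s,z}=\pi_z-\phi_s\sigma_z,\qquad Z'_s=\mathbf 1\{U_s\le\pi'_{s,Z'_{s-1}}\},$$
with $Z'_0=Z_0$. The map $a\mapsto a-\phi_sa(1-a)$ is increasing on $[0,1]$. Hence $\rho_s=\pi'_{s,1}-\pi'_{s,0}$ is nonnegative. It also equals $\rho+o(1)$, so Lemma 2 applies.

We have $Z'\le Z$, with equality through slot $t-T$. Because feedback is delayed, **both runs transmit the same packets through slot $t-T+d$**. This includes all of $\mathcal R$, since $T\le d$.

For fixed $\lambda$,
$$p-\mathbb EZ'_s=\rho\,(p-\mathbb EZ'_{s-1})+\phi_s\,\mathbb E\sigma_{Z'_{s-1}}.$$
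This first gives $\mathbb EZ'_s=p-O(\kappa T)$, and then, uniformly in $s$ and $\lambda$,
$$\mathbb E\sigma_{Z'_s}=\bar\sigma+o(1),\qquad \mathbb EZ'_t=p-(1+o(1))\kappa VT. \tag{7}$$

**Lemma 5.** *Let $\mathcal E$ be a property of the pair consisting of $t$ and an erasure pattern. Then*
$$\Pr\{(t,Z')\in\mathcal E\}\le e^{\alpha\Lambda}\Pr\{(t,Z)\in\mathcal E\}+o(1).$$

*Proof.* Fix $\lambda$. The divergence of $\mathrm{Bernoulli}(\pi'_{s,z})$ from $\mathrm{Bernoulli}(\pi_z)$ is $(1+o(1))\phi_s^2\sigma_z/2$. Under the perturbed law, the log-likelihood ratio therefore has mean
$$(1+o(1))\frac{\bar\sigma}2\sum_s\phi_s^2=(1+o(1))\frac{\kappa^2VT^3}6=(\alpha^2+o(1))\Lambda .$$
It depends on $T+1$ coordinates, each of which changes it by $O(\kappa T)$. By Lemma 2 its variance is $O(\kappa^2T^3)=O(\Lambda)$. It therefore exceeds $\alpha\Lambda$ with probability $o(1)$. ∎

Choose a constant $\theta>0$ such that $(1-\alpha)(pT-B)\ge5\theta T$. Say that a run *overflows at $t$* if
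$$H\big(X_{S(t-T,t]}\mid X_{S(0,t-T]},W_{\le N_t}\big)\ge B+\theta T.$$

**Lemma 6.** *The perturbed run overflows at $t$ with probability at least a constant $c_0>0$.*

*Proof.* Let $\mathcal F$ be generated by $\lambda$ and $Z_0,\dots,Z_{t-T}$. Given $\mathcal F$, the packets $X_1,\dots,X_t$ are fixed functions of $W$. Write $X_{\rm old}=X_{S(0,t-T]}$ and $A=S'(t-T,t]$.

*Step 1: sliding the ramp.* Let $\Phi(\lambda)=\mathbb E[H(X_{S'(0,t]})\mid\lambda]$. Then $\Phi(2d)\le2d$, while
$$\Phi(n-2d)\ge\mathbb EN_{n-3d}\ge\mathbb EN_n-3d-B.$$
Thus $\Phi$ grows at an average rate of at least $p-\delta$.

When $\lambda$ reaches an integer, one slot is appended and the law of the earlier slots varies continuously. The jump of $\Phi$ is therefore at most $\mathbb EZ'_t$. Between integers we apply Lemma 2, conditionally on $\mathcal F$, to $f=H(X_A\mid X_{\rm old})$. Using (7), we obtain
$$p-\delta\le p-(1+o(1))\kappa VT+\frac\kappa{1-\rho}\,\mathbb E\sum_{s\in\mathcal R}\sigma_{Z'_{s-1}}D_sf. \tag{8}$$

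*Step 2: removing delivered data.* Fix a small $\gamma>0$. Let $x$ be the least number with $\Pr\{N'_t\le x\mid\mathcal F\}\ge\gamma$. It is determined by $\mathcal F$, and $\Pr\{N'_t<x\mid\mathcal F\}<\gamma$. Define
$$\Gamma=H(X_A\mid X_{\rm old},W_{\le x}),\qquad g=H(W_{\le x}\mid X_{\rm old},X_A).$$
Each changes by at most one when a slot is added to $A$. Moreover,
$$f=\Gamma-g+H(W_{\le x}\mid X_{\rm old}),$$
and the last term does not depend on $A$.

The function $g$ is nonnegative and decreasing in $A$. It vanishes when $N'_t\ge x$, so $\Pr\{g>0\}\le\gamma$. In the coupling of Lemma 2, the continuation from $Z'_s=0$ has $g>0$ with probability at most $\gamma/(1-\pi_1)$. Outside this event the two continuations have the same value of $g$, and on it their values differ by at most $\ell_s$. The Cauchy–Schwarz inequality gives $\mathbb E[-D_sg\mid\mathcal F]=O(\sqrt\gamma)$.

The conditional variance of the innovation $\zeta'_s$ is $\sigma_{Z'_{s-1}}+o(1)$. The martingale expansion of $\Gamma$ now yields
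$$\mathbb E\sum_{s\in\mathcal R}\sigma_{Z'_{s-1}}D_sf\le\mathbb E\Big[\Gamma\sum_{s\in\mathcal R}\zeta'_s\Big]+\big(O(\sqrt\gamma)+o(1)\big)T. \tag{9}$$

*Step 3: bounding the covariance by the mean.* Condition on $\mathcal F$ throughout this step. The chain rule gives
$$\Gamma=\sum_{r\in\mathcal R}Z'_rh_r,\qquad h_r=H(X_r\mid X_{\rm old},X_{A\cap(0,r)},W_{\le x})\in[0,1].$$
Here $h_r$ is a decreasing function of the earlier coordinates of $Z'$. Let $\Sigma_r=\sum_{t-T<s\le r}\zeta'_s$. Later innovations are orthogonal to $Z'_rh_r$, so
$$\mathbb E\Big[\Gamma\sum_{s\in\mathcal R}\zeta'_s\Big]=\sum_{r\in\mathcal R}\mathbb E[Z'_rh_r\Sigma_r].$$
For $t-T<s<r$, the coefficient of $Z'_s$ in $\Sigma_r$ is $1-\rho_{s+1}>0$. Hence $\Sigma_r$ is increasing.

Given also $Z'_r=1$, the law of these coordinates is proportional to a product of transition probabilities. Each factor satisfies the FKG lattice condition because $\rho_s\ge0$. Therefore
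$$\mathbb E[Z'_rh_r\Sigma_r]\le\mathbb E[Z'_rh_r]\,\frac{\mathbb E[Z'_r\Sigma_r]}{\mathbb EZ'_r},\qquad 
\mathbb E[Z'_r\Sigma_r]=\sum_{t-T<s\le r}\rho_{s+1}\cdots\rho_r\,\mathbb E[(\zeta'_s)^2].$$
The ratio is always $O(1)$. The chain forgets its initial state geometrically, so for $r>t-T+\sqrt T$ the ratio equals
$$\frac{\bar\sigma}{(1-\rho)p}+o(1)=\frac{(1-\rho)V}p+o(1).$$
Summing over $r$ gives
$$\mathbb E\Big[\Gamma\sum_{s\in\mathcal R}\zeta'_s\Big]\le\frac{(1-\rho)V}p\,\mathbb E\Gamma+o(T). \tag{10}$$

*Step 4: overflow.* Average (10) over $\mathcal F$ and combine it with (8) and (9). This gives
$$\mathbb E\Gamma\ge pT-\frac{p\delta}{\kappa V}-\big(O(\sqrt\gamma)+o(1)\big)T.$$
The first two terms sum to $B+(1-\alpha)(pT-B)$. For a sufficiently small fixed $\gamma$, we conclude that $\mathbb E\Gamma\ge B+3\theta T$.

Since $\Gamma\le T$, the event $\mathbb E[\Gamma\mid\mathcal F]\ge B+2\theta T$ has probability at least $\theta$. On this event, Lemma 2 shows that $\Gamma\ge B+\theta T$ with conditional probability $1-o(1)$. Also, $N'_t\le x$ with conditional probability at least $\gamma$. When both hold the run overflows, because conditioning on a shorter prefix cannot reduce entropy. We may take $c_0=\theta\gamma/2$. ∎

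It remains to show that the protocol cannot afford these overflows.

### A. Case 1: $\beta>0$

By Lemma 1(b), an overflow implies $\Delta(t-T,t)\ge\theta T$. By (6), the nominal run overflows with probability at most $\delta/\theta$. Since $B$ has order $d$, this is $O(\sqrt\Lambda\,e^{-\Lambda})$. Lemma 5 then shows that the perturbed run overflows with probability $o(1)$, contradicting Lemma 6.

### B. Case 2: $\beta=0$

Here a cost of $\theta T$ per overflow is not enough. We show that an overflow almost always costs a constant fraction of a round trip. Choose a multiple $J$ of $T$ such that $J/T\to\infty$ slowly enough that
$$J\le\Lambda T,\qquad \delta J=o(T),\qquad J=o(d).$$

**Lemma 7.** *With probability at least $c_0-o(1)$, we have $N'_{t+2J}<N_{t+J}$.*

*Proof.* In the nominal run, define
$$\xi_t=H\big(X_{S(t-T,t]}\mid X_{S(0,t-T]},W_{\le N_{t+J}}\big).$$
For $0\le i<J/T$ we have $N_{t-iT+J}\ge N_t$. The chain rule and Lemma 1(b) therefore give
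$$\sum_{0\le i<J/T}\xi_{t-iT}\le H(X_{S(t-J,t]}\mid W_{\le N_t})\le B+\Delta(t-J,t).$$
The terms on the left have the same mean up to end effects. Hence $\mathbb E\xi_t\le(T/J)(B+\delta J)+o(1)=o(T)$.

Suppose that the perturbed run overflows and that $N'_{t+2J}\ge N_{t+J}$. Put $Y=X_{S(t,t+2J]}$ and $P=(X_{\rm old},W_{\le N'_t},M'_t)$. Then $(P,X_A)$ is a function of $X_{S(0,t]}$, and $W_{\le N_{t+J}}$ is a function of $(P,Y)$. Consequently,
$$\theta T\le H(X_A\mid P)=I(X_A;Y\mid P)+H(X_A\mid P,Y)\le I(X_{S(0,t]};Y)+\xi_t .$$
By (1) and (6), the right side has mean at most $2\delta J+o(T)=o(T)$. The supposed event thus has probability $o(1)$, and Lemma 6 completes the proof. ∎

Set $s=t-J$, $u=pJ$, and $b=\lfloor d/J\rfloor$. Say that a run *stalls at $s$* if $\Delta(s,s+bJ)\ge pd/20$ and
$$N_s-N_{s-iJ}\ge0.9\,iu,\qquad N_{s+iJ}-N_s\le0.8\,iu\qquad(3\le i\le b). \tag{11}$$

**Lemma 8.** *The perturbed run stalls at $s$ with probability at least $c_0-o(1)$.*

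*Proof.* Let block $j$ be $(s+(j-1)J,s+jJ]$. In the nominal run, let $\Delta_j$ be its value of $\Delta$ and $n_j$ its number of receptions. Put
$$e_j=B+\Delta_j+|n_j-u|.$$
By Lemma 1(c), the nominal progress in block $j$ is within $e_j$ of $u$.

Averaged over all block locations, this error has mean at most $B+\delta J+O(\sqrt J)=o(u)$. Apply Lemma 3 in each residue class modulo $J$. With probability $1-o(1)$,
$$\sum_{j=1}^ie_j\le0.1\,iu\quad\text{and}\quad\sum_{j=1-i}^0e_j\le0.1\,iu\qquad(1\le i\le b). \tag{12}$$
Assume (12) and the event of Lemma 7. The two runs agree through slot $s$, so the first inequality of (11) holds for the perturbed run.

Write $a_i=N_{s+iJ}-N_s$ and $a'_i=N'_{s+iJ}-N_s$. We claim that
$$\min\{a'_{i+1},a_i\}\le a'_i+e_{i+1}\qquad(3\le i<b). \tag{13}$$
This is immediate if the minimum is at most $a'_i$. Otherwise, apply Lemma 1(d) to the perturbed run in block $i+1$, using the source segment from $N_s+a'_i$ to $N_s+\min\{a'_{i+1},a_i\}$. The nominal receiver delivered this segment before the block began. Since $s+bJ\le t-T+d$, it also receives every packet of the block that the perturbed receiver does. Lemma 1(a) therefore bounds the mutual information in Lemma 1(d) by $\Delta_{i+1}$, which proves (13).

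We now show by induction that $a'_i\le2u+\sum_{j=1}^ie_j$ for $3\le i\le b$. For $i=3$, Lemma 7 gives $a'_3<a_2\le2u+e_1+e_2$. If the bound holds at $i$, the right side of (13) is at most
$$2u+\sum_{j=1}^{i+1}e_j\le(2.1+0.1i)u<0.9\,iu\le a_i .$$
The minimum in (13) must then be $a'_{i+1}$, which completes the induction. Hence $a'_i\le(2+0.1i)u\le0.8\,iu$, the second inequality of (11).

Finally, the nominal run receives at least $0.9\,bu$ packets in $(s,s+bJ]$. The two patterns differ in at most $T+O(1)=o(d)$ slots on average. Outside an event of probability $o(1)$, Lemma 1(c) gives
$$\Delta'(s,s+bJ)\ge0.1\,bu-o(d)\ge pd/20. \qquad ∎$$

By (11), a single run cannot stall at both $s$ and $s+iJ$ with $3\le i\le b$. Within a residue class modulo $3J$, the intervals $(s,s+bJ]$ of different stalls are therefore disjoint. Each contributes at least $pd/20$ to $\Delta(0,n)$. The nominal run thus stalls at $s$ with probability at most
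$$\frac{60J\delta}{pd}=O\Big(\Lambda^{3/2}\,\frac{\sqrt B}d\Big)=O(\Lambda^{3/2}e^{-\Lambda}).$$
Together with Lemma 5, this contradicts Lemma 8.

In both cases, $p-C(B,d)\ge\alpha^2\delta^*$ for all large $d$. Letting $\alpha\uparrow1$ and using Theorem 4 gives the main result.

**Theorem 9.** *In the model of Section III, fix $0<p<1$ and $0\le\rho<1$. If $d\to\infty$, $B/\ln d\to\infty$, and $\limsup B/(pd)<1$, then*
$$p-C(B,d)=(1+o(1))\begin{cases}\sqrt{\dfrac{8pV\ln(d/\sqrt B)}{9B}}, & B\le pd/3,\\[3mm] \Big(1-\dfrac B{pd}\Big)\sqrt{\dfrac{3V\ln d}d}, & B>pd/3.\end{cases}$$

## VII. Efficiency with Small Buffers

We now take $1\le B\le\ln d$. In this range it pays to mix many generations in each packet and let the receiver discard most of what arrives.

By Lemma 2, there is a constant $c_1\ge2/p$ with the following property. From either initial state, $n=\lceil c_1\ln d\rceil$ slots contain at least $pn/2$ receptions with probability at least $1-1/d$. Let $m=\lfloor\sqrt{pn/(2B)}\rfloor\ge1$.

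The sender takes $m$ generations of $B$ packets each and transmits $n$ packets. Every packet holds one new polynomial evaluation, of size $1/m$, from each generation. The receiver keeps only the symbols of its first undelivered generation. After $mB$ receptions it decodes that generation and turns to the next. It needs $m^2B\le pn/2$ receptions in all.

The sender moves directly to the next group of $m$ generations, and goes back if feedback reports a failure. Each attempt takes at most $n+1$ slots on average, so
$$C(B,d)\ge\frac{(1-1/d)\,mB}{n+1}=\Omega\Big(\sqrt{B/\ln d}\Big). \tag{14}$$

The converse uses the following estimate.

**Lemma 10.** *Let $A_1,A_2,\dots$ be fixed subsets of a window of at most $d$ slots, with each slot in at most $q\ge1$ of them. Let $h^*$ be the first index whose set contains no received slot. From either initial state, $\mathbb Eh^*=O(qd/\ln d)$.*

*Proof.* Choose $a$ such that $(1-\pi_1)^a=d^{-1/2}$, so that $a$ has order $\ln d$. At most $qd/a$ sets have more than $a$ elements. Every other set meets at most $aq$ others. Among the first $\lfloor qd/a\rfloor+j\lceil1+aq\rceil$ sets, we can therefore choose $j$ disjoint sets of size at most $a$.

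A set is erased if $U_r>\pi_1$ for all of its slots $r$. For the chosen sets these events are independent, and each has probability at least $d^{-1/2}$. Hence $\mathbb Eh^*\le qd/a+\lceil1+aq\rceil\sqrt d$. ∎

Consider any protocol, and let $\tau=\lceil\sqrt{B\ln d}\rceil$. Divide time into windows of $b=\lfloor d/\tau\rfloor$ blocks of $\tau$ slots. Condition on the pattern before a window. All packets in the window are then fixed functions of $W$.

Divide the undelivered source into cells of size $2B$, numbered from zero. Call a cell *open* in a block if its mutual information with all $\tau$ packets of that block, given the preceding source bits, is at least $B$. By the chain rule, at most $\tau/B$ cells are open in any block. By Lemma 1(d), a cell can be delivered entirely within a block only if it is open there and the block contains a reception.

For $h\ge1$, let $A_h$ be the union of the blocks $j\in\{1,\dots,b\}$ in which cell $h+j-1$ is open. Each slot lies in at most $\tau/B$ of these sets.

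Let $i_j$ be the number of cells completed after block $j$, with $i_0=0$. If $i_j-j\ge h$ holds for the first time at block $j$, then $i_{j-1}\le h+j-2$ and $i_j\ge h+j$. Cell $h+j-1$ was thus delivered entirely within block $j$, and $A_h$ contains a reception. It follows that $i_b<b+h^*$, so the progress in the window is at most $2B(b+h^*)$. Lemma 10 gives
$$C(B,d)\le\frac{2B}\tau+O\Big(\frac\tau{\ln d}\Big)=O\Big(\sqrt{B/\ln d}\Big). \tag{15}$$

Finally, call a protocol *single-generation* if it partitions the source into fixed consecutive generations of size at most $B$, and each packet is a function of one generation selected using the feedback. This class contains uncoded ARQ with any repetition rule. It also contains the scheme of [1] whenever its generations fit in the buffer.

For such a protocol, merge the generations into consecutive groups with sizes in $(B,2B]$. In a window of $d$ slots, let $A_h$ be the set of slots assigned to the $h$th wholly undelivered group. By Lemma 1(d), that group cannot be delivered in the window if $A_h$ is erased. The progress is therefore at most $2B(h^*+1)$, and Lemma 10 applies with $q=1$. Together with (14) and (15), this proves the following.

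**Theorem 11.** *Fix $p$ and $\rho$ as in Theorem 9. Uniformly for $1\le B\le\ln d$, as $d\to\infty$,*
$$C(B,d)=\Theta\Big(\sqrt{B/\ln d}\Big).$$
*Every single-generation protocol has throughput $O(B/\ln d)$.*

**Corollary 12.** *For fixed $p$, $\rho$ and $\beta_0<1$, uniformly for $1\le B\le\beta_0pd$ as $d\to\infty$, the optimal efficiency satisfies*
$$\frac\eta{1-\eta}=\Theta\Big(\sqrt{B/\ln d}\Big).$$

*Proof.* Theorem 9 holds along every admissible sequence. Hence there is a constant $c_2\ge1$ such that $p-C\in[\delta^*/2,2\delta^*]$ whenever $c_2\ln d\le B\le\beta_0pd$ and $d$ is large. Since $C$ is nondecreasing in $B$, the gap $p-C$ is bounded away from zero for $B\le c_2\ln d$. Similarly, Theorem 11 shows that $C$ is bounded away from zero for $B\ge\ln d$. These bounds and the two theorems cover the whole range. ∎

## VIII. Numerical Results

The figures below evaluate leading terms of the asymptotic formulas. They are not finite-length guarantees.

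### A. Number of Overlapping Generations

In (5), the factor $c_m$ measures the buffer needed for a given loss of throughput, at a given $\Lambda$. The choice $m=1$ is an ordinary block code with restarts.

| $m$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $c_m$ | 1 | 0.741 | 0.648 | 0.570 | 0.509 | $4/9$ |

Five fragments per packet provide more than three quarters of the possible saving. By Theorem 9, no protocol in our model improves on $4/9$ when $\ln d\ll B\le BDP/3$.

### B. Rate-Buffer Trade-Off

Take independent losses with $\epsilon=0.01$, a feedback delay of $d=10^5$ slots, and $B=1000$ packets, which is about one percent of the $BDP$. The leading term of $1-\eta$ is $0.85\%$, compared with $1.27\%$ for $m=1$. Burstiness multiplies both figures by $\sqrt{(1+\rho)/(1-\rho)}$, a factor of three at $\rho=0.8$.

## IX. Conclusion

We determined the leading term of the throughput lost to a finite resequencing buffer, for buffers that grow faster than $\ln d$ and remain a fixed fraction below the $BDP$. The result covers independent and bursty two-state Markov losses, and all error-free protocols whose delivery times depend only on the losses. A linear taper of overlapping generations approaches the limit, and a sliding linear ramp of losses proves that the limit cannot be passed. For buffers of at most $\ln d$ packets, the optimal throughput follows a square-root law. The leading constants for $B=O(\ln d)$, and the precise behavior at and above the $BDP$, are not determined here.
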